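\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\cip}{\perp\!\!\!\perp}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large Sparsity limits for doubly robust tests\\ of an ordinal exposure effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Doubly robust tests in high dimensions usually require \textit{ultra-sparsity}: the correct working model may involve only $o(\sqrt n/\log p)$ covariates. We determine how far this can be relaxed when an exposure with a fixed number of ordered levels has an $s_\gamma$-sparse adjacent-categories logit working model, and a binary outcome has an $s_\beta$-sparse logistic one. Tests must keep their size if either model is correct, and have power if the exposure model is. We assume positivity, a moment condition on the covariates, and growth conditions that include $p\ge n$ and sparsity polynomially below $\sqrt p$. For a dose--response curve of polynomial degree $k$, the detection boundary is
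\[
n^{-1/2}+(s_\gamma\log p/n)^{(k+1)/2}+s_\beta\log p/n .
\]
Root-$n$ testing thus allows $s_\gamma\log p$ to reach order $n^{k/(k+1)}$, and no more. Dichotomizing the exposure forfeits the gain, even at the true threshold. Our optimal test uses exhaustive search. When $k$ is even and $p$ and $s_\gamma\gg\sqrt n$ are powers of $n$, a planted submatrix conjecture implies that polynomial-time tests can achieve at best the exponent $k/2$ in place of $(k+1)/2$. We prove an unconditional low-degree analogue for every $k\ge2$.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of an outcome $Y$, an exposure $A$ and covariates $L\in\mathbb R^p$, and wish to test whether $Y\cip A\mid L$. \citet{DAV} constructed a score test from sparse working models for the exposure and the outcome. It is uniformly valid when either model is correct, provided that the numbers $s_\gamma$ and $s_\beta$ of active covariates are both $o(\sqrt n/\log p)$. Their theory treats a binary exposure. Their application concerns glycemia, which they cut at 110 and at 150 mg/dl, analyzing each dichotomy in turn. This suggests a question: how much of the need for ultra-sparsity comes from comparing only two exposure groups?

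Later work has removed the conditions on the incorrect model, but still asks for ultra-sparsity of the correct one \citep{WS,LWW}; see also \citet{SRR}. In linear models the $\sqrt n/\log p$ barrier is known to be real \citep{CG,JM,BCNZ}. It can be passed with higher-order orthogonal scores when more is known about the exposure distribution. \citet{MSZ} allow sparsity $o(n^{2/3}/\log p)$ when two linear models are both correct and the exposure has independent non-Gaussian noise. \citet{JMS} and \citet{BJW} construct scores of arbitrary order. The bounds of \citet{JMS} contain the $k$th power of the error in the exposure model, multiplied by the error in the outcome model, and the latter does not vanish under misspecification. Their lower bounds for treatment effects concern binary and Gaussian exposures, where higher-order scores bring no gain. We know of no lower bound that matches a higher-order rate for an exposure effect under sparsity.

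We find the detection boundary of doubly robust tests for a binary outcome and an ordinal exposure with an adjacent-categories working model. The results hold under Assumptions \ref{a:reg} and \ref{a:dim} below, and power is required when the exposure model is correct. The boundary depends on the dose--response curve through its polynomial degree $k$, and the critical value of $s_\gamma\log p$ is $n^{k/(k+1)}$. The case $k=1$ is the familiar barrier; our contribution concerns $k\ge2$. There we prove a lower bound for each curve, and attain it with a test that improves on a $k$th-order score by a factor $(s_\gamma\log p/n)^{1/2}$ although the outcome regression is arbitrary. We then show, for even $k$ and under a planted submatrix conjecture, that this last factor cannot be gained in polynomial time when $p$ and $s_\gamma\gg\sqrt n$ are powers of $n$. Computational barriers for a different problem, testing linear functionals in sparse linear regression, are studied by \citet{XH}.

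Section \ref{s:mot} sets out the problem. Section \ref{s:low} gives the lower bound, Section \ref{s:test} the test that attains it, and Section \ref{s:comp} the computational results. All proofs are in Appendix A.

\section{Motivation}\label{s:mot}

Let $Y\in\{0,1\}$ and $A\in\{0,\dots,K\}$, with $K\ge1$ fixed. Write $\bar L=(1,L^T)^T$, $\pi_a(L)=P(A=a\mid L)$ and $m(L)=E(Y\mid L)$. A coefficient vector is \textit{$s$-sparse} if it has at most $s$ non-zero entries besides the intercept. The working models are
\begin{align*}
\mathcal A:\quad&\pi_a(L)=\pi_a(L;\alpha,\gamma)\propto\exp(\alpha_a+a\gamma^T\bar L),&&\gamma\ \text{is $s_\gamma$-sparse},\\
\mathcal B:\quad&m(L)=\expit(\beta^T\bar L),&&\beta\ \text{is $s_\beta$-sparse}.
\end{align*}
Here $\alpha_0=\alpha_1=0$ and $\alpha_2,\dots,\alpha_K$ are unknown, so that $\mathcal A$ imposes no shape on the marginal law of $A$. For $K=1$ these are the two logistic models of \citet{DAV}. We write $\|\cdot\|_r$ for the $L_r$ norm of a random variable.

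\begin{assumption}\label{a:reg}
(Data generating process) (i) Almost surely, $\pi_a(L)\ge1/R$ for all $a$, and $1/R\le m(L)\le1-1/R$. (ii) For all $v\in\mathbb R^{p+1}$, $\|v^T\bar L\|_{4K}\le R\|v^T\bar L\|_2<\infty$.
\end{assumption}

\noindent Throughout, $R$ is any fixed number exceeding a constant that depends only on $K$.

\begin{assumption}\label{a:dim}
(Dimensions) For a fixed $\zeta>0$ we have $1\le s_\gamma,s_\beta\le p^{1/2-\zeta}$. Moreover $p\ge n$, $\log p=o(\sqrt n)$, and
\[
\epsilon_\gamma=(s_\gamma\log p/n)^{1/2}\to0,\qquad\epsilon_\beta=(s_\beta\log p/n)^{1/2}\to0 .
\]
\end{assumption}

Let $\mathcal P_0^{\mathcal A}$ be the class of laws that satisfy Assumption \ref{a:reg}, model $\mathcal A$ and
\[
H_0:\quad Y\cip A\mid L .
\]
Define $\mathcal P_0^{\mathcal B}$ likewise. A doubly robust test must control its size over $\mathcal P_0=\mathcal P_0^{\mathcal A}\cup\mathcal P_0^{\mathcal B}$.

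Fix a non-constant curve $d:\{0,\dots,K\}\to\mathbb R$. The alternative $\mathcal P_1(\psi,d)$ consists of the laws that satisfy Assumption \ref{a:reg}, model $\mathcal A$ and
\[
E(Y\mid A=a,L)-E(Y\mid A=0,L)=\psi\{d(a)-d(0)\}.
\]
Model $\mathcal B$ need not hold. The \textit{degree} $k\in\{1,\dots,K\}$ of $d$ is that of its interpolating polynomial. We will show that the detection boundary is
\begin{equation}\label{rho}
\rho_n=n^{-1/2}+\epsilon_\gamma^{k+1}+\epsilon_\beta^2 .
\end{equation}

To see informally why the degree matters, suppose that $H_0$ holds and $\pi_a(L)\propto e^{\alpha_a+atZ}$, where $Z$ is a standardized sparse combination of the covariates. Let $\mathcal K_y$ be the cumulant generating function of $Z$ given $A=0$ and $Y=y$. Bayes' rule gives
\[
\logit P(Y=1\mid A=a)=\text{constant}+\mathcal K_1(at)-\mathcal K_0(at).
\]
The coefficient of $a^k$ in this spurious curve is proportional to $t^k$ times a difference of $k$th cumulants. The confounder can escape discovery when $t$ and that difference are both of order $\epsilon_\gamma$. It can therefore produce a slope of order $\epsilon_\gamma^2$, but a term of degree $k$ only of order $\epsilon_\gamma^{k+1}$.

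\section{A lower bound for all doubly robust tests}\label{s:low}

The lower bound already holds at a completely randomized experiment. Let $Q_{\psi,d}$ be the law under which $L$ is uniform on $\{-1,1\}^p$, $A$ is uniform and independent of $L$, and
\[
P(Y=1\mid A,L)=1/2+\psi d(A).
\]
For small $\psi$ this law belongs to $\mathcal P_1(\psi,d)$, and both working models hold with no active covariates.

\begin{theorem}\label{t:low}
Suppose that Assumption \ref{a:dim} holds, $d$ has degree $k$ and $\psi_n/\rho_n\to0$. Then every sequence of tests $\phi_n$ satisfies
\begin{equation}\label{nopower}
E_{Q_{\psi_n,d}}\phi_n\le\sup_{P\in\mathcal P_0}E_P\phi_n+o(1).
\end{equation}
\end{theorem}

\begin{remark}
The null laws in the proof have bounded covariates. Their misspecified regression depends only on the covariates that are active in the correct model, and the other covariates are independent noise. The bound therefore does not rest on a dense form of misspecification.
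\end{remark}

\begin{corollary}\label{c:dich}
Let $d(a)=1(a\ge j)$ with $1\le j\le K$. Then $d$ has degree $K$. However, under Assumption \ref{a:dim}, tests that use the exposure only through $1(A\ge j)$ satisfy (\ref{nopower}) whenever $\psi_n=o(n^{-1/2}+\epsilon_\gamma^2+\epsilon_\beta^2)$.
\end{corollary}

\begin{remark}
Here the outcome depends on the exposure only through the dichotomy. Nevertheless, for $K\ge2$, Theorem \ref{t:up} shows that discarding the other levels can cost a power of $n$. Those levels reveal that the curve is flat on each side of the threshold, which an undiscovered confounder cannot easily imitate.
\end{remark}

\section{A test that attains the bound}\label{s:test}

\subsection{Proposal}

We use a product of two residuals, as in \citet{DAV}. The exposure residual is an inverse-weighted $k$th difference, which is a higher-order orthogonal score in the spirit of \citet{MSZ}. Each residual is then balanced against the possible errors of the other working model. This step adapts the balancing ideas of \citet{AIW}, \citet{WS} and \citet{LWW}; we balance the full nonlinear errors, where they balance linearizations. The numbers $k$, $R$, $s_\gamma$ and $s_\beta$ are treated as known.

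Split the data into three folds of size $N=\lfloor n/3\rfloor$. On the first, choose an $s_\gamma$-sparse $\hat\gamma$ and an $s_\beta$-sparse $\hat\beta$ that minimize, to within $1$,
\[
\sum_i1(A_i\le1)\{A_i-\expit(\gamma^T\bar L_i)\}^2\quad\text{and}\quad\sum_i\{Y_i-\expit(\beta^T\bar L_i)\}^2 .
\]
Let $\hat\eta(L)$ be $\hat\gamma^T\bar L$ truncated to $[-\log R,\log R]$, and let $\hat m(L)$ be $\expit(\hat\beta^T\bar L)$ truncated to $[1/R,1-1/R]$. Let $\hat c_a$ be the larger of $R^{-K-1}$ and the second-fold average of $1(A=a)e^{-a\hat\eta(L)}$. Define
\[
h(a,L)=(-1)^{k-a}\binom ka\frac{e^{-a\hat\eta(L)}}{\hat c_a},\qquad H=h(A,L),
\]
so that $h(a,L)=0$ for $a>k$.

Index the third fold by $i=1,\dots,N$, and identify functions of the data with their vectors of values on this fold. Put $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|u\|_N^2=\langle u,u\rangle$. For a tuning sequence $\Gamma_n\to\infty$, set
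\[
r_\gamma=\Gamma_n(\epsilon_\gamma^k+n^{-1/2}),\qquad r_\beta=\Gamma_n\epsilon_\beta,\qquad\tau_n=\Gamma_n^3(\epsilon_\gamma^{k+1}+n^{-1/2}\epsilon_\gamma+\epsilon_\beta^2).
\]
The possible errors of the two models form the following sets.
\begin{itemize}
\item $\mathcal F$ consists of the vectors $f_i=\sum_ah(a,L_i)\pi_a(L_i;\alpha,\gamma)$ with $\|f\|_N\le r_\gamma$, where $\gamma$ is $s_\gamma$-sparse and all $\pi_a(L_i;\alpha,\gamma)\ge1/R$.
\item $\mathcal G$ consists of the vectors $g_i=\expit(\beta^T\bar L_i)-\hat m(L_i)$ with $\|g\|_N\le r_\beta$, where $\beta$ is $s_\beta$-sparse and all $|\beta^T\bar L_i|\le\log R$.
\end{itemize}
Consider the balance conditions
\begin{align}
|\langle f,Y-\mu\rangle|&\le2\tau_n\quad\text{for all }f\in\mathcal F,\label{balY}\\
|\langle g,H-\nu\rangle|&\le2\tau_n\quad\text{for all }g\in\mathcal G.\label{balA}
\end{align}
Set $\hat\mu=\hat m$ if this satisfies (\ref{balY}). Otherwise take the solution of smallest norm in $[1/R,1-1/R]^N$. Set $\hat\nu=0$ if this satisfies (\ref{balA}). Otherwise take the solution of smallest norm in $\prod_iI_i$, where
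\[
I_i=\Big\{\sum_aq_ah(a,L_i):\ q_a\ge1/R,\ \sum_aq_a=1\Big\}.
\]
If there is no solution, keep $\hat m$ or $0$ respectively. The statistic is
\[
T_n=\frac{\sum_{i=1}^NU_i}{(\sum_{i=1}^NU_i^2)^{1/2}},\qquad U_i=(H_i-\hat\nu_i)(Y_i-\hat\mu_i).
\]
The vector $\hat\mu$ does not use the third-fold exposures, and $\hat\nu$ does not use the third-fold outcomes. This preserves the factorization under $H_0$ that \citet{DAV} exploit.

\subsection{Asymptotic properties}

\begin{theorem}\label{t:up}
Suppose that Assumption \ref{a:dim} holds and $d$ has degree $k$.
\begin{enumerate}
\item[(a)] Let $|\psi_n|/\rho_n\to\infty$ and $\Gamma_n=(|\psi_n|/\rho_n)^{1/5}$. The test that rejects when $|T_n|>\Gamma_n^4\sqrt n\rho_n$ has size tending to zero uniformly over $\mathcal P_0$, and power tending to one uniformly over $\mathcal P_1(\psi_n,d)$.
\item[(b)] Suppose that
\[
s_\gamma\log p=o(n^{k/(k+1)})\quad\text{and}\quad s_\beta\log p=o(n^{1/2}),
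\]
and let $\Gamma_n$ diverge so slowly that $\sqrt n\tau_n\to0$. Then, for every $x\in\mathbb R$,
\[
\sup_{P\in\mathcal P_0}|P(T_n\le x)-\Phi(x)|\to0 .
\]
If $\sqrt n|\psi_n|\to\infty$, then $|T_n|\to\infty$ in probability, uniformly over $\mathcal P_1(\psi_n,d)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorems \ref{t:low} and \ref{t:up} identify (\ref{rho}) as the detection boundary, including its logarithmic factors. It has order $n^{-1/2}$ exactly when $s_\gamma\log p=O(n^{k/(k+1)})$ and $s_\beta\log p=O(n^{1/2})$. With three exposure levels, the exponent for $s_\gamma$ is $1/2$ for a straight line and $2/3$ for every other curve. With $K+1$ levels it is $K/(K+1)$ for a threshold effect.
\end{remark}

\section{Limits under computational constraints}\label{s:comp}

Checking (\ref{balY}) involves a search over all sparse models. If we omit balancing and put $\hat\nu=0$ and $\hat\mu_i=1/2$, the statistic still separates $\mathcal P_0^{\mathcal A}$ from $\mathcal P_1(\psi_n,d)$ when
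\begin{equation}\label{easy}
|\psi_n|\gg n^{-1/2}+\epsilon_\gamma^k ;
\end{equation}
see the end of Appendix A.2. This needs only an estimator with $\|(\hat\gamma-\gamma)^T\bar L\|_2=O_P(\epsilon_\gamma)$, the rate usually obtained for the Lasso under eigenvalue conditions. We now ask whether an efficient test can improve on (\ref{easy}).

A statistic has \textit{order at most $D$} if it is a sum of functions that each involve at most $D$ observations. Examples are polynomials of degree $D$ and $U$-statistics of order $D$ with arbitrary fixed kernels. Bounds for such statistics are a standard form of evidence for hardness \citep{BBHLS}. For general algorithms we use the following conjecture. Running times count real arithmetic and sampling from explicit univariate distributions at unit cost.

\begin{assumption}\label{a:pc}
(Planted submatrix conjecture) Let $q\to\infty$ and $s\le q^{\vartheta}$ for a fixed $\vartheta<1/2$. Let $\mathbf G$ be a $q\times q$ matrix of independent standard normals, and let $S,S'$ be independent uniform $s$-subsets of $\{1,\dots,q\}$. For every randomized polynomial-time algorithm, the acceptance probabilities on $\mathbf G$ and on $\mathbf G+(\log q)^{-1}1_{S'}1_S^T$ differ by $o(1)$.
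\end{assumption}

\noindent This is a Gaussian form of the planted clique conjecture; see \citet{MW} and \citet{BBH} for reductions from planted clique to such problems. Let $Q^G_{\psi,d}$ be defined as $Q_{\psi,d}$, but with $L\sim N(0,I_p)$.

\begin{theorem}\label{t:comp}
Let $s_\gamma=\lfloor n^\theta\rfloor$ and $p=\lceil n^{\theta'}\rceil$, where $1/2<\theta<1$ and $\theta'>2\theta$. Let $d$ have degree $k\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $\psi_n=o(\epsilon_\gamma^k)$, and put $Q=Q_{\psi_n,d}$. There is a mixture $\bar P$ of laws $P^n$ with $P\in\mathcal P_0^{\mathcal A}$ such that
\[
|E_{\bar P}F-E_QF|\le o(1)\,\{\var_Q(F)\}^{1/2},
\]
uniformly over statistics $F$ of order at most $s_\gamma^2/n$.
\item[(b)] Suppose that $k$ is even, Assumption \ref{a:pc} holds and $|\psi_n|\le n^{-c_0}\epsilon_\gamma^k$ for some $c_0>0$. Then every polynomial-time test satisfies
\[
E_{Q^G_{\psi_n,d}}\phi_n\le\sup_{P\in\mathcal P_0^{\mathcal A}}E_P\phi_n+o(1).
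\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take three exposure levels, a U-shaped or threshold effect, an ultra-sparse model $\mathcal B$ and $1/2<\theta<2/3$. By Theorem \ref{t:up}, a doubly robust test with a standard normal limit detects effects at the root-$n$ rate. Under Assumption \ref{a:pc}, no valid polynomial-time test detects effects polynomially smaller than $n^{\theta-1}$. In this example the exponent $1/2$ of \citet{DAV} is a computational limit, whereas the statistical limit is $2/3$.
\end{remark}

\section{Discussion}

The sparsity that a doubly robust test requires depends on the effect it is meant to detect. In our model an undiscovered confounder mainly produces a linear trend, and each further degree of the curve is harder to imitate by a factor $\epsilon_\gamma$.

The gain uses the common slope in model $\mathcal A$, and we make no claim about power when that model fails. Our test is designed to establish the rate: it splits the sample, uses known sparsity bounds and does not optimize constants. We have not treated cumulative logit models, a growing number of levels, or sparsity above $\sqrt p$. For odd $k\ge3$ we have only the bound in Theorem \ref{t:comp}(a), and no reduction.

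\appendix
\numberwithin{equation}{section}
\section{Appendix A}

The positive constants $c$ and $C$ depend only on $K$, $R$ and $d$, and $n$ is taken sufficiently large. For a function $g$ of the exposure level, put
\[
\Delta^jg=\sum_{a=0}^j(-1)^{j-a}\binom jag(a).
\]
If $g$ extends smoothly to $[0,j]$, then $|\Delta^jg|\le\sup_{[0,j]}|g^{(j)}|$. Since $d$ has degree $k$, we have $\Delta^kd\ne0$.

\subsection{Proof of Theorem \ref{t:low} and Corollary \ref{c:dich}}

Let $L$ be uniform on $\{-1,1\}^p$. For a set $S$ of $s$ indices, put $Z=s^{-1/2}\sum_{j\in S}L_j$. For small $t>0$ and $0\le a\le K$, define
\[
M(a)=E\{e^{atZ}1(|tZ|\le1)\},\qquad\ell_a(Z)=e^{atZ}1(|tZ|\le1)/M(a).
\]
Let $E_a$ denote expectation under the density $\ell_a$. The variable $Z$ is symmetric, each of its moments is bounded uniformly in $s$, and $P(|tZ|>1)\le t^2$. Hence
\begin{equation}\label{M}
M(a)=1+O(t^2),\qquad|M^{(r)}(a)|\le Ct^r\quad(r\le K),\qquad E(\ell_a-1)^2\le Ct^2 .
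\end{equation}
The following lemma builds a confounder that reproduces a given curve exactly.

\begin{lemma}\label{l:mimic}
Let $K'\in\{1,K\}$, let $s$ be sufficiently large and let $t$ be sufficiently small. There is a linear map $g\mapsto f_g$, from functions on $\{0,\dots,K'\}$ to functions of $Z$, such that $E_af_g=g(a)$ for $a=0,\dots,K'$. If $g$ has degree at most $j$, then
\[
\|f_g\|_\infty\le Ct^{-j}\|g\|_\infty,\qquad|E_a(Zf_g)|\le C(t^{-1}+t^{1-j})\|g\|_\infty .
\]
\end{lemma}

\begin{proof}
Put $X=(e^{tZ}-1)/t$, and look for $f=1(|Z|\le1)\sum_{r=0}^{K'}x_rX^r$. We need $E(fe^{atZ})=g(a)M(a)$ for $a=0,\dots,K'$. Taking differences gives the equivalent system
\begin{equation}\label{moments}
E(fX^i)=t^{-i}\Delta^i(gM),\qquad i=0,\dots,K'.
\end{equation}
Extend $g$ by its interpolating polynomial, whose derivatives of order above $j$ vanish. By Leibniz' rule and (\ref{M}), the right side of (\ref{moments}) is at most $Ct^{-\min(i,j)}\|g\|_\infty$ in absolute value.

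The matrix of the system has entries $E\{X^{i+r}1(|Z|\le1)\}$. As $s\to\infty$ and $t\to0$, it converges to the moment matrix of the standard normal measure restricted to $[-1,1]$, which is positive definite. Its inverse is therefore bounded. This gives a solution that is linear in $g$, and the first inequality. On $\{|Z|\le1\}$ we have $Ze^{atZ}=X+O(t)$, so the second follows from (\ref{moments}) with $i=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
Write $\psi=\psi_n$ and $Q=Q_{\psi,d}$. Passing to subsequences, we may assume that the same term of (\ref{rho}) is the largest for all $n$. If it is $n^{-1/2}$, the result follows from $Q_{0,d}\in\mathcal P_0$ and $\chi^2(Q,Q_{0,d})=O(\psi^2)=o(1/n)$.

In the other two cases let $(s,\epsilon)$ be $(s_\gamma,\epsilon_\gamma)$ or $(s_\beta,\epsilon_\beta)$, according to the largest term. Then $s\log p\ge\sqrt n$, so $s\to\infty$. Put $t=c_1\epsilon$, for a small constant $c_1$ chosen below.

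\medskip\noindent\textbf{Step 1: the null laws.}
Suppose that $\epsilon_\gamma^{k+1}$ is the largest term, so that eventually $|\psi|\le t^{k+1}$. Apply Lemma \ref{l:mimic} with $K'=K$, and define $P_S$ by
\begin{equation}\label{PS}
A\ \text{uniform},\qquad L\mid A=a\ \sim\ \ell_a,\qquad P_S(Y=1\mid A,L)=1/2+f_{\psi d}(Z).
\end{equation}
Here $\|f_{\psi d}\|_\infty\le Ct$, and $H_0$ holds. By Bayes' rule, $\pi_a(L)\propto e^{atZ}/M(a)$, so model $\mathcal A$ holds.

Suppose instead that $\epsilon_\beta^2$ is the largest term, so that eventually $|\psi|\le t^2$. Put $g_a(y)=Q(A=a\mid Y=y)-1/(K+1)$, which is $O(|\psi|)$, and apply the lemma with $K'=1$. Give $Y$ its law under $Q$, and set
\[
L\mid Y=y\ \sim\ \ell_y,\qquad P_S(A=a\mid Y,L)=1/(K+1)+f_{g_a}(Z).
\]
These are probabilities, since $\|f_{g_a}\|_\infty\le Ct$ and $\sum_af_{g_a}=0$ by linearity. Now $H_0$ and model $\mathcal B$ hold.

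In both cases Assumption \ref{a:reg}(i) holds because $|tZ|\le1$ almost surely. The density of $L$ relative to the uniform law lies between $c1(|tZ|\le1)$ and $C$, with constants that depend only on $K$. For a unit vector $v$, Khintchine's inequality therefore gives $\|v^T\bar L\|_{4K}\le C$. Under the uniform law $E(v^T\bar L)^2=1$ and $E(v^T\bar L)^4\le3$. The Cauchy--Schwarz inequality then gives $E_{P_S}(v^T\bar L)^2\ge c(1-\sqrt3\,t)$. Thus $P_S\in\mathcal P_0$.

\medskip\noindent\textbf{Step 2: the likelihood ratios.}
By construction, $(A,Y)$ has the same law under $P_S$ and $Q$. Hence $\Lambda_S=dP_S/dQ$ satisfies $E_Q(\Lambda_S\mid A,Y)=1$. It equals $\ell_A(Z)$ or $\ell_Y(Z)$, multiplied by a factor $1+O(t)$. By (\ref{M}),
\[
W=E_Q(\Lambda_S-1)^2\le Ct^2,
\]
where $C$ does not depend on $c_1$. Since $\Lambda_S$ is a function of $(A,Y,Z)$, its Fourier--Walsh expansion has the form
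\[
\Lambda_S-1=\sum_{\emptyset\ne I\subseteq S}\lambda_{|I|}(A,Y)\prod_{j\in I}L_j ,
\]
with coefficients that do not depend on $S$. Put $W_j=\binom sjE_Q\lambda_j^2$, so that $W=\sum_jW_j$. For two sets with overlap $J=|S\cap S'|$, orthogonality gives
\begin{equation}\label{omega}
0\le\omega(J):=E_Q(\Lambda_S-1)(\Lambda_{S'}-1)=\sum_{j=1}^sW_j\frac{\binom Jj}{\binom sj}\le W_1\frac Js+W\frac{J^2}{s^2}.
\end{equation}

\medskip\noindent\textbf{Step 3: mixing over $S$.}
We use the usual second moment argument for sparse mixtures. Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ indices, and form $S$ by choosing one index uniformly from each. For two independent draws, $J$ is binomial with parameters $s$ and $1/\lfloor p/s\rfloor\le2s/p$. Therefore
\begin{equation}\label{mgf}
Ep^{\zeta J}\le\exp(2s^2p^{\zeta-1})\le\exp(2p^{-\zeta})\to1 .
\end{equation}
For small $c_1$, (\ref{omega}) gives $n\omega(J)\le2Cc_1^2J\log p\le\zeta J\log p$. The mixture $\bar P$ of the laws $P_S^n$ thus satisfies
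\[
1+\chi^2(\bar P,Q^n)=E\{1+\omega(J)\}^n\le Ep^{\zeta J}\to1 .
\]
Its total variation distance from $Q^n$ tends to zero, which proves (\ref{nopower}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dich}]
We have $\Delta^Kd=(-1)^{K-j}\binom{K-1}{j-1}\ne0$. The linear curve $d'(a)=(2a-j+1)/(K+1)$ has average $0$ over $a<j$ and average $1$ over $a\ge j$. Hence $(Y,1(A\ge j),L)$ has the same law under $Q_{\psi,d}$ and $Q_{\psi,d'}$. Apply Theorem \ref{t:low} to $d'$.
\end{proof}

\subsection{Proof of Theorem \ref{t:up}}

\begin{proof}
Let $\Gamma_n\to\infty$ be arbitrary. We will show that, along every sequence of laws in the stated class,
\begin{align}
T_n&=T_n^0+O_P(\sqrt n\tau_n),\quad T_n^0\overset d\to N(0,1),&&\text{in }\mathcal P_0,\label{null}\\
|T_n|&\ge c\sqrt n|\psi_n|-O_P(1+\sqrt n\tau_n),&&\text{in }\mathcal P_1(\psi_n,d).\label{alt}
\end{align}
Both parts of the theorem follow, since $1+\sqrt n\tau_n\le2\Gamma_n^3\sqrt n\rho_n$. Population norms and expectations below treat the first two folds as fixed. Put $b(L)=E(H\mid L)$. By construction $|h|\le C$, while $h(0,L)$ and $h(1,L)$ have opposite signs and absolute values at least $c$.

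\medskip\noindent\textbf{Step 1: the initial estimators.}
We use the following consequence of \citet[Theorem 11.4]{GKKW}. Let a response lie in $[0,1]$, and let a class of $[0,1]$-valued functions contain its regression function. Suppose that the empirical $L_1$ covering numbers of the class at radius $1/(40N)$ are at most $e^{\mathcal H}$ for every sample. Then a fit that minimizes the sum of squares to within $1$ has squared $L_2$ error $O_P\{(1+\mathcal H)/N\}$.

The functions $\expit(v^T\bar L)$ with $s$-sparse $v$ form a union of at most $p^s$ classes of VC-subgraph dimension $O(s)$. We may therefore take $\mathcal H=Cs\log p$ \citep[Theorems 9.4 and 9.5]{GKKW}. Under model $\mathcal B$ this gives $\|m-\hat m\|_2=O_P(\epsilon_\beta)$. By Markov's inequality,
\begin{equation}\label{mrate}
\|m-\hat m\|_N=O_P(\epsilon_\beta).
\end{equation}

Under model $\mathcal A$, the index $\eta=\gamma^T\bar L=\log(\pi_1/\pi_0)$ satisfies $|\eta|\le\log R$. The regression of $1(A=1)$ on $(L,1(A\le1))$ is $1(A\le1)\expit(\eta)$. Put $V=(\hat\gamma-\gamma)^T\bar L$. Since $|\expit(\eta+V)-\expit(\eta)|\ge c\min(|V|,1)$, the same result and positivity give $E\min(V^2,1)=O_P(\epsilon_\gamma^2)$. By Assumption \ref{a:reg}(ii) and the Paley--Zygmund inequality,
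\[
P(V^2\ge\|V\|_2^2/2)\ge1/(4R^4).
\]
Hence $\min(\|V\|_2^2,1)=O_P(\epsilon_\gamma^2)$, and so $\|V\|_2=O_P(\epsilon_\gamma)$. The error $\delta=\eta-\hat\eta$ satisfies $|\delta|\le\min(|V|,2\log R)$. Using Assumption \ref{a:reg}(ii) again, we obtain $\|\delta\|_{2K}=O_P(\epsilon_\gamma)$.

\medskip\noindent\textbf{Step 2: the $k$th difference.}
Assume model $\mathcal A$, and put $G(a)=E(\pi_0e^{a\delta})$ for $a\in[0,K]$. At each exposure level, $\pi_ae^{-a\hat\eta}=e^{\alpha_a}\pi_0e^{a\delta}\ge R^{-K-1}$. Thus $\hat c_a=e^{\alpha_a}G(a)+O_P(n^{-1/2})$. The unknown intercepts cancel, and uniformly in $L$,
\begin{align*}
b(L)&=\pi_0\,\Delta^k\{e^{a\delta}/G(a)\}+O_P(n^{-1/2}),\\
E\{Hd(A)\mid L\}&=\pi_0\,\Delta^k\{d(a)e^{a\delta}/G(a)\}+O_P(n^{-1/2}).
\end{align*}
We have $G\ge c$ and $|G^{(j)}|\le C\|\delta\|_{2K}^j$ for $j\le k$, so the same derivative bounds hold for $1/G$. The $j$th derivative of $e^{a\delta}$ in $a$ is at most $C|\delta|^j$ in absolute value. Leibniz' rule gives $|b|\le C(|\delta|+\|\delta\|_{2K})^k+O_P(n^{-1/2})$, and therefore
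\begin{equation}\label{brate}
\|b\|_N=O_P(\epsilon_\gamma^k+n^{-1/2}).
\end{equation}
Also $e^{a\delta}/G(a)=1/E\pi_0+O(|\delta|+\|\delta\|_{2K})$. Hence $\kappa(L)=\cov\{H,d(A)\mid L\}$ satisfies
\begin{equation}\label{kappa}
\|\kappa-\kappa_0\|_N=o_P(1),\qquad\kappa_0=\pi_0\,\Delta^kd/E\pi_0 .
\end{equation}
The function $\kappa_0$ has constant sign, and $|\kappa_0|\ge c$.

\medskip\noindent\textbf{Step 3: balance.}
Condition on the first two folds and on the third-fold covariates, which fixes $\mathcal F$ and $\mathcal G$. The parameters that define $\mathcal F$ satisfy $|\gamma^T\bar L_i|\le\log R$ and $|\alpha_a|\le(K+1)\log R$. The vector $(\gamma^T\bar L_i)_i$ lies in one of at most $p^{s_\gamma}$ subspaces of dimension at most $s_\gamma+1$. Each $f_i$ is $C$-Lipschitz in $(\alpha,\gamma^T\bar L_i)$. By a volume argument, $\mathcal F$ contains a $1/n$-net in the maximum norm with at most $\exp(Cs_\gamma\log p)$ points. The same holds for $\mathcal G$, with $s_\beta$. Hoeffding's inequality and a union bound give
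\begin{align*}
\sup_{f\in\mathcal F}|\langle f,Y-m\rangle|&=O_P(r_\gamma\epsilon_\gamma+1/n)=o_P(\tau_n),\\
\sup_{g\in\mathcal G}|\langle g,H-b\rangle|&=O_P(r_\beta\epsilon_\beta+1/n)=o_P(\tau_n).
\end{align*}
These bounds use neither $H_0$ nor a working model. Note that $m\in[1/R,1-1/R]^N$, $b\in\prod_iI_i$, and
\[
r_\gamma r_\beta\le\Gamma_n^2(\epsilon_\gamma^{2k}+1/n+\epsilon_\beta^2)\le\tau_n .
\]
The following therefore hold with probability tending to one.
\begin{itemize}
\item Both balance conditions have solutions, so $\hat\mu$ satisfies (\ref{balY}) and $\hat\nu$ satisfies (\ref{balA}).
\item Under $\mathcal A$, (\ref{brate}) gives $b\in\mathcal F$. Then $|\langle g,H\rangle|\le\tau_n+r_\beta r_\gamma\le2\tau_n$ on $\mathcal G$, so $\hat\nu=0$.
\item Under $\mathcal B$, (\ref{mrate}) gives $m-\hat m\in\mathcal G$. Then $|\langle f,Y-\hat m\rangle|\le\tau_n+r_\gamma r_\beta\le2\tau_n$ on $\mathcal F$, so $\hat\mu=\hat m$.
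\end{itemize}

\medskip\noindent\textbf{Step 4: the null distribution.}
We may assume that the same model is correct along the whole sequence. Define
\[
U_i^0=(H_i-b_i)(Y_i-\hat\mu_i)\ \text{ under }\mathcal A,\qquad U_i^0=(H_i-\hat\nu_i)(Y_i-m_i)\ \text{ under }\mathcal B .
\]
On the events of Step 3, $U_i-U_i^0$ equals $b_i(Y_i-\hat\mu_i)$ or $(H_i-\hat\nu_i)(m_i-\hat m_i)$ respectively. Balance gives $|\sum_i(U_i-U_i^0)|\le2N\tau_n$. Moreover, $\|U-U^0\|_N=o_P(1)$ by (\ref{brate}) or (\ref{mrate}).

Condition on the first two folds, and also on $(Y_i,L_i)_{i\le N}$ under $\mathcal A$ or on $(A_i,L_i)_{i\le N}$ under $\mathcal B$. By $H_0$, the $U_i^0$ are then independent, centered and bounded. Let $V_n$ be the sum of their conditional variances. We claim that $V_n\ge cN$ with probability tending to one.

Under $\mathcal A$ this follows from $\var(H\mid L)\ge c$ and $|Y_i-\hat\mu_i|\ge1/R$. Under $\mathcal B$ we have $\var(Y\mid L)\ge c$. Since $\hat\nu_i\in I_i\cup\{0\}$, we also have $H_i-\hat\nu_i\ge c$ whenever $A_i$ maximizes $h(\cdot,L_i)$. By positivity, this happens for at least $N/(2R)$ indices with probability tending to one, which proves the claim.

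The Berry--Esseen and Chebyshev inequalities, applied conditionally, now give $\sum_iU_i^0/\sqrt{V_n}\overset d\to N(0,1)$ and $\sum_i(U_i^0)^2/V_n\overset P\to1$. Hence $\sum_iU_i^2/V_n\overset P\to1$, and (\ref{null}) follows.

\medskip\noindent\textbf{Step 5: power.}
In $\mathcal P_1(\psi,d)$ we have $\cov(H,Y\mid L)=\psi\kappa(L)$. Since $Y$ is binary,
\[
E(H\mid Y,L)=b+\psi\kappa\,\frac{Y-m}{m(1-m)} .
\]
Conditioning on the first two folds and $(Y_i,L_i)_{i\le N}$, we obtain
\begin{gather*}
\langle H,Y-\hat\mu\rangle=\langle b,Y-\hat\mu\rangle+\psi\langle\kappa,w\rangle+O_P(n^{-1/2}),\\
w_i=\frac{(Y_i-m_i)(Y_i-\hat\mu_i)}{m_i(1-m_i)} .
\end{gather*}
Both $m_i$ and $\hat\mu_i$ lie in $[1/R,1-1/R]$, so $c\le w_i\le C$. By (\ref{kappa}), $|\langle\kappa,w\rangle|\ge c$ with probability tending to one. By Step 3, $|\langle b,Y-\hat\mu\rangle|\le2\tau_n$ and $\hat\nu=0$ with probability tending to one. Since $\sum_iU_i^2\le CN$, this proves (\ref{alt}).
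\end{proof}

For the statistic without balancing, (\ref{brate}) gives $|\langle b,Y-1/2\rangle|=O_P(\epsilon_\gamma^k+n^{-1/2})$. Under model $\mathcal A$, Steps 4 and 5 then hold with this rate in place of $\tau_n$. This proves the claim at (\ref{easy}).

\subsection{Proof of Theorem \ref{t:comp}}

Write $s=s_\gamma$ and $\psi=\psi_n$, and choose $\zeta>0$ such that $s\le p^{1/2-\zeta}$.

\begin{proof}[Proof of (a)]
Use the laws (\ref{PS}) with $t=c_1\epsilon_\gamma$, and their mixture $\bar P$ from Appendix A.1. Now $f=f_{\psi d}$ satisfies $\|f\|_\infty=o(1)$. Thus $P_S\in\mathcal P_0^{\mathcal A}$ and (\ref{omega}) still hold, with $\omega(J)\le W\le1$.

The first-order weight $W_1$ remains small. Indeed,
\begin{gather*}
W_1=E_Q[\{E_Q(\Lambda_SZ\mid A,Y)\}^2],\\
E_Q(\Lambda_SZ\mid A=a,Y=y)=\frac{E_a(Z)/2+(2y-1)E_a(Zf)}{Q(Y=y\mid A=a)} .
\end{gather*}
By (\ref{M}), $E_a(Z)=E\{Z(\ell_a-1)\}=O(t)$. Since $|\psi|\le t^k$ and $k\ge2$, Lemma \ref{l:mimic} gives $E_a(Zf)=O(t)$. Hence $W_1\le Ct^2$, and for small $c_1$,
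\[
n\omega(J)\le(\zeta/2)J\log p+nJ^2/s^2 .
\]

Let $D=\lfloor s^2/n\rfloor$. By the Hoeffding decomposition, the projection of $d\bar P/dQ^n$ onto the statistics of order at most $D$ is
\[
\sum_{I\subseteq\{1,\dots,n\},\ |I|\le D}E_S\prod_{i\in I}\{\Lambda_S(Y_i,A_i,L_i)-1\}.
\]
Its squared norm in $L_2(Q^n)$ is $E\sum_{r\le D}\binom nr\omega(J)^r$. Put $J_0=(\zeta/2)(s^2/n)\log p$. If $J\le J_0$, the sum is at most $e^{n\omega(J)}\le p^{\zeta J}$. If $J>J_0$, it is at most $(n+1)^D\le p^{2D}\le p^{\zeta J}$ for large $n$. By (\ref{mgf}), the squared norm tends to one. The constant term alone contributes one, so the rest of the projection has norm $o(1)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $\iota>0$ with $2\theta+\iota<\theta'$ and $2k\iota<c_0$. Put
\[
q=\lceil s^2n^\iota\rceil,\qquad\sigma^2=n^{-2\iota},\qquad t^2=\sigma^2s/n,\qquad\lambda=t^2\sigma^2 .
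\]
Then $q\le p$, $n/q\to0$ and $s\le q^{\theta/(2\theta+\iota)}$. Also $\psi\lambda^{-k/2}\to0$.

\medskip\noindent\textbf{Step 1: exposure and outcome.}
Let $w=1/\cosh$. Draw $A$ uniformly. Given $A=a$, draw $\xi=(\xi_1,\xi_2)$ with density proportional to
\[
w(\xi_1)w(\xi_2)\exp\{\lambda(a\xi_1+a^2\xi_2)\}.
\]
Write $d(a)=\sum_{r=0}^kd_ra^r$, and $r=i_r+2j_r$ with $i_r\in\{0,1\}$. Define
\[
f(\xi)=\psi\sum_{r=0}^kd_r(-\lambda)^{-i_r-j_r}\frac{w^{(i_r)}(\xi_1)\,w^{(j_r)}(\xi_2)}{w(\xi_1)\,w(\xi_2)} .
\]
Each ratio $w^{(j)}/w$ is a polynomial in $\tanh$, and so is bounded. Since $k$ is even, $i_r+j_r\le k/2$, and hence $\|f\|_\infty\to0$. For $|x|<1$, integration by parts gives
\[
\int w^{(j)}(z)e^{xz}\,dz=(-x)^j\int w(z)e^{xz}\,dz .
\]
Therefore $E\{f(\xi)\mid A=a\}=\psi d(a)$. Draw $Y$ with $P(Y=1\mid A,\xi)=1/2+f(\xi)$. Then $(A,Y)$ has exactly its law under $Q^G_{\psi,d}$.

\medskip\noindent\textbf{Step 2: a null law.}
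On the event $\mathcal E=\{|\xi_1|\vee|\xi_2|\le\log^2n\}$, put
\[
v=2\sigma^2(\log^2n+\xi_2),\qquad\mu=t\sigma^2\xi_1+At(1+v).
\]
Off $\mathcal E$, put $v=\mu=0$. For an $s$-subset $S$, let $u=1_S/\sqrt s$ and
\begin{equation}\label{L}
L=G+(\mu+\sqrt v\,\chi)u,
\end{equation}
where $G\sim N(0,I_p)$ and $\chi\sim N(0,1)$ are independent of each other and of $(A,\xi,Y)$. Put $Z=u^TL$. Completing the square shows that, on $\mathcal E$, the density of $(A,\xi,Z)$ is
\[
C_ae^{atz}\,w(\xi_1)w(\xi_2)\,\varphi(z;t\sigma^2\xi_1,1+v).
\]
Here $\varphi$ is the normal density with the stated mean and variance, and the constants satisfy $C_a/C_0\to1$. The component of $L$ orthogonal to $u$ is independent of $(A,\xi,Y,Z)$.

Let $P_S$ be the law of $(Y,A,L)$ conditional on $\mathcal E\cap\{|tZ|\le1\}$. This event has probability $1-o(1/n)$, because $\xi$ has exponential tails and $1/t$ grows as a power of $n$. By the displayed factorization, $A\cip(\xi,Y)\mid L$ after conditioning, and $\pi_a(L)\propto C_ae^{atZ}$. Thus $H_0$, model $\mathcal A$ and Assumption \ref{a:reg}(i) hold. The moments of $Z$ converge to those of a standard normal, and the orthogonal component is an independent standard normal vector. Hence Assumption \ref{a:reg}(ii) holds as well, and $P_S\in\mathcal P_0^{\mathcal A}$.

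\medskip\noindent\textbf{Step 3: the reduction.}
We adapt the random rotation that \citet{BBH} use for sparse principal components, so that it also yields a mean shift along the same unknown direction. Let $\mathbf X$ be the input matrix in Assumption \ref{a:pc}. Take an orthogonal matrix $\mathbf O$ whose first row has all entries $q^{-1/2}$, and whose other rows form a uniformly random orthonormal basis of the complement. Denote the rows of $\mathbf O\mathbf X$ by $x_0,\dots,x_{q-1}$.

Without planting, these rows are independent standard normal vectors $G_i$. With planting,
\[
x_0=G_0+e_0u,\qquad x_i=G_i+e_1\chi_iu\quad(i\ge1),
\]
where
\[
e_0^2=\frac{s^3}{q\log^2q},\qquad e_1^2=\frac{s(s-s^2/q)}{(q-1)\log^2q} .
\]
The vector $(\chi_i)$ is uniform on the sphere of radius $\sqrt{q-1}$ in $\mathbb R^{q-1}$, independently of $S$ and the $G_i$. Its first $n$ coordinates are within total variation distance $2(n+3)/(q-n-4)=o(1)$ of independent standard normals \citep{DF}.

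Generate $(A_i,\xi_i,Y_i,\mu_i,v_i)$ for $i\le n$ as above, independently of $\mathbf X$ and $\mathbf O$. This does not require $S$. We always have
\[
\max_iv_i\le4n^{-2\iota}\log^2n=o(e_1^2),\qquad\sum_i\mu_i^2\le Csn^{-2\iota}=o(e_0^2).
\]
Hence, with $\mu=(\mu_1,\dots,\mu_n)^T$, the matrix $\Sigma=I_n-\mathrm{diag}(v_i)/e_1^2-\mu\mu^T/e_0^2$ is positive definite. Draw an $n\times q$ matrix with independent $N(0,\Sigma)$ columns, and call its rows $G_i'$. Set
\[
L_i=(\mu_i/e_0)x_0+(\sqrt{v_i}/e_1)x_i+G_i',
\]
and append $p-q$ independent standard normal coordinates to each $L_i$. By the choice of $\Sigma$, the combined noise terms are independent $N(0,I_p)$ vectors, given $S$, the $\chi_i$ and all $(A_i,\xi_i,Y_i)$.

Without planting, the output is therefore an exact sample from $Q^G_{\psi,d}$. With planting, and given $S$, it is within $o(1)$ in total variation of a sample from (\ref{L}), and hence of $P_S^n$. The construction takes polynomial time. Applying $\phi_n$ to the output gives an algorithm whose two acceptance probabilities differ by at least
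\[
E_{Q^G_{\psi,d}}\phi_n-\sup_{P\in\mathcal P_0^{\mathcal A}}E_P\phi_n-o(1).
\]
Assumption \ref{a:pc} now gives the result.
\end{proof}

\end{document}
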